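# A short proof of the regret and stability guarantees for greedy link scheduling with unknown channel statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Stahlbuhk, Shrader and Modiano, which schedules wireless links greedily by upper confidence bounds on their unknown rates. Its two main guarantees are logarithmic regret against the offline greedy matching and queue stability in the interior of half the stability region. We derive both from one lemma: in all but a bounded expected number of slots, every link meets an active link whose true mean is almost as large. Summing over the offline matching gives the regret bound, with smaller additive constants. Summing over all links, weighted by their loads, gives stability, with no use of reward gaps or maximum weighted matchings. Beyond elementary probability, the proofs need only Hoeffding's inequality.

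*Keywords:* Wireless networks; Transmission scheduling; Greedy matching; Multi-armed bandits

## 1. Introduction

Nearby links in a wireless network interfere, so a scheduler must decide in each slot which of them may transmit. When the channel rates are known, max-weight scheduling is throughput optimal [2]. Greedy matching is easier to distribute and retains at least half of the stability region [3]. When the rates are unknown, the scheduler must also estimate them, and it observes only the links that it activates.

Stahlbuhk, Shrader and Modiano [1] addressed this problem by running greedy matching on the Upper Confidence Bound (UCB) indices of [4]. They proved an explicit logarithmic bound on the regret against the offline greedy matching [1, Theorem 1]. They also proved that a frame-based version of the algorithm stabilizes the interior of half the stability region [1, Theorem 4]. Each theorem has its own regret analysis.

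In this work, we give one short argument for both theorems, for the same algorithm and under the same hypotheses. We apply concentration first, before choosing any benchmark. This turns the defining property of a greedy matching into a statement about true means, and each theorem then follows from a weighted sum of that statement.

Several related problems have been studied. Regret against an offline greedy solution is bounded for general combinatorial structures in [6]. UCB methods for stable matchings are analyzed in [7,8]. Of these, [8] is closest in spirit, since it controls the instability of a matching by confidence widths. For queueing networks, [9] keeps the frames of [1] but replaces greedy matching by random augmentations, and again proceeds through a regret bound. Max-weight with UCB estimates is analyzed in [10,11], and [11] also allows approximate maximization. These works concern other algorithms or other performance measures. We know of no proof of the two theorems other than those of [1] and its conference version.

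Section 2 gives the model, and Section 3 compares our argument with the existing one. Section 4 describes the algorithm. The main lemma and the regret bound are in Section 5, stability is proved in Section 6, and Section 7 treats general conflict graphs.

## 2. Network model and problem formulation

The network is a graph $G=(N,E)$ operated over slots $t=1,\dots,n$. Under primary interference, the set $M_t$ of edges active in slot $t$ must be a matching. The reward vectors $w_t\in[0,1]^E$ are i.i.d. over time with unknown mean $\overline w$, and their coordinates may be dependent. The scheduler chooses $M_t$ before $w_t$ is drawn, and then observes and collects $w_t(e)$ for each $e\in M_t$.

Write $W(M)=\sum_{e\in M}W(e)$ for any edge function $W$. Since $M_t$ is independent of $w_t$,

$$\mathbb E[w_t(M_t)]=\mathbb E[\overline w(M_t)].\tag{1}$$

### 2.1. Notation and additional assumptions

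We say that $f$ *meets* $e$, written $f\sim e$, if the two edges are equal or share a node. At most two edges of a matching meet any given edge. Let $m\le |N|/2$ be the largest size of a matching, and set

$$\Delta_{e,f}\triangleq\overline w(f)-\overline w(e),\qquad \mathcal N^s(e)\triangleq\{f\sim e:\Delta_{e,f}>0\}.$$

Let $\Delta_{\min}$ be the least $\Delta_{e,f}$ with $f\in\mathcal N^s(e)$. Logarithms are natural. As in [1], the regret bound assumes that adjacent edges have different means. No other result here assumes this.

## 3. Previous analysis of the algorithm

The proof of [1, Theorem 1] describes the online and offline matchings through their alternating paths and cycles. It expands the regret over events on which the random indices of two adjacent edges are compared, and treats the first $|E|$ slots separately. It then imports a bound on the frequency of those events from the proof of [4, Theorem 1].

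The proof of [1, Theorem 4] introduces a second regret, measured against half of a maximum weighted matching, and carries out a second expansion. The resulting bound depends on the gaps, which the queue lengths can make arbitrarily small. A further argument therefore splits the gaps at a threshold and optimizes that threshold. A cited drift theorem completes the proof.

Our proof dispenses with the alternating paths, the initial phase, the imported estimate, the second regret and the threshold argument. The whole statistical analysis is the single union bound in Lemma 1. That lemma mentions no gaps, so it holds uniformly over queue lengths.

The individual tools are known. From [1] we keep the Lyapunov function and the observation that an edge has at most one lighter neighbor in the offline matching, which its own reward pays for. Working on the event that all confidence intervals hold, and summing their widths, are standard in bandit theory [12,13]. Charging an edge to the edge that removed it is the usual analysis of greedy matching [14]. The local load condition of Section 6 comes from maximal scheduling [15,16]. That bounded quadratic drift implies rate stability is shown in [17, Theorem 3], and we include the short argument for our case. Our contribution is the reduction of both theorems to Lemma 1.

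## 4. Learning greedy maximal matchings

### 4.1. Greedy maximal matching

Given edge weights $W$, possibly infinite, a Greedy Maximal Matching (GMM) $M$ is built as follows. Choose a remaining edge that is at least as heavy as every remaining edge meeting it. Add it to $M$, remove all edges that meet it, and repeat until none remain. We use only one property of the result:

$$\text{every } f\in E \text{ meets some } e\in M \text{ with } W(e)\ge W(f).\tag{2}$$

Indeed, take $e$ to be the edge whose selection removed $f$. We call $e$ the *blocker* of $f$. An edge of $M$ is its own blocker.

The *offline solution* $M^o$ is the GMM for $W=\overline w$.

### 4.2. Online learning algorithm

Let $T_t(e)$ be the number of activations of $e$ before slot $t$, and let $\widehat w_t(e)$ be the average of the rewards observed in them. The algorithm of [1] takes $M_t$ to be a GMM for the weights

$$U_t(e)\triangleq\widehat w_t(e)+\sqrt{\frac{2\log t}{T_t(e)}},$$

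with $U_t(e)=\infty$ when $T_t(e)=0$. Ties may be broken by any rule that does not look ahead. We write $b_t(f)\in M_t$ for the blocker of $f$ in slot $t$.

## 5. Performance analysis under primary interference

We first show that (2) survives, up to a small error, when the indices are replaced by the true means. Define

$$r_t(e)\triangleq\min\left\{1,\sqrt{\frac{8\log n}{T_t(e)}}\right\},$$

with $r_t(e)=1$ when $T_t(e)=0$. Call slot $t$ *good* if

$$\overline w(f)\le\overline w(e)+r_t(e)\qquad\text{for every } f\in E \text{ and } e=b_t(f),\tag{3}$$

and *bad* otherwise.

**Lemma 1.** *The expected number of bad slots among $1,\dots,n$ is at most $|E|/2$.*

**Proof.** Suppose that every edge $g$ with $T_t(g)\ge1$ satisfies

$$|\widehat w_t(g)-\overline w(g)|\le\sqrt{2\log t/T_t(g)}.\tag{4}$$

Let $e=b_t(f)$. If $r_t(e)=1$, then (3) is trivial. Otherwise, (2) and (4) give

$$\overline w(f)\le U_t(f)\le U_t(e)\le\overline w(e)+r_t(e).$$

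So the slot is good.

Each decision to observe $g$ precedes the reward it reveals, so the successive observations of $g$ are i.i.d. (Extend them to an infinite sequence by fresh samples after slot $n$.) By Hoeffding's inequality [5], the average of $s$ i.i.d. variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2\exp(-2sx^2)$. For $x=\sqrt{2\log t/s}$, this is $2t^{-4}$. A union bound over $g\in E$ and $1\le s<t$ shows that (4) fails with probability at most $2|E|t^{-3}$, and it cannot fail at $t=1$. Finally, $\sum_{t\ge2}t^{-3}\le\frac14$. □

The error in (3) belongs to the active edge $e$. Each time it is incurred, $T_t(e)$ increases, so large errors cannot occur often. Summing (3) over the offline solution bounds the regret

$$R^o(n)\triangleq\mathbb E\left[\sum_{t=1}^n\big(w_t(M^o)-w_t(M_t)\big)\right]$$

as follows. The proof is in Appendix A.

**Theorem 1.** *If adjacent edges have different means, then for every $n\ge1$,*

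$$R^o(n)\le\sum_{e\in E}\ \sum_{f\in M^o\cap\mathcal N^s(e)}\overline w(f)\left(\frac{8\log n}{\Delta_{e,f}^2}+1\right)+\frac{|N||E|}{4}.\tag{5}$$

*Consequently,*

$$\limsup_{n\to\infty}\frac{R^o(n)}{\log n}\le16\frac{|E|}{\Delta_{\min}^2}.\tag{6}$$

This implies [1, Theorem 1], which has $\pi^2/3$ in place of $1$ and $|N||E|/2$ in place of $|N||E|/4$.

## 6. Stochastic network control

We next add queues. In slot $t=1,2,\dots$, edge $e$ receives $A_t(e)\in\{0,1\}$ packets, with mean $\lambda(e)$, and has capacity $c_t(e)\in[0,1]$, with mean $\overline c(e)$. The pairs of vectors $(A_t,c_t)$ are i.i.d. over time and are drawn after $M_t$ is chosen. From fixed initial values, the backlogs evolve as

$$Q_{t+1}(e)=\big(Q_t(e)-c_t(e)\mathbf 1_{\{e\in M_t\}}\big)^++A_t(e).\tag{7}$$

The network is *rate stable* if $Q_t(e)/t\to0$ almost surely for every $e$. The stability region $\Lambda$ is the set of arrival rate vectors for which some policy achieves this.

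The frame-based policy of [1] uses frames of $n$ slots, with frame $k$ starting at $t_k=(k-1)n+1$. At that time it computes

$$Q^*=\max_eQ_{t_k}(e),\qquad q(e)=Q_{t_k}(e)/Q^*,$$

with $q=0$ if $Q^*=0$. It then resets its clock and its estimates, and runs the algorithm of Section 4.2 on the rewards $w_t(e)=q(e)c_t(e)$.

Let $\vec\lambda$ be interior to $\Lambda/2$, and fix $\epsilon>0$ with $\vec\lambda+\epsilon\vec1\in\Lambda/2$. We need only a local consequence of this assumption.

**Lemma 2.** *Every $\overline c(f)$ is positive, and the loads $\rho(f)\triangleq(\lambda(f)+\epsilon)/\overline c(f)$ satisfy*

$$\sum_{f\sim e}\rho(f)\le1\qquad\text{for every } e\in E.\tag{8}$$

**Proof.** Take a policy that stabilizes the rates $2(\vec\lambda+\epsilon\vec1)$. Let $x_t(f)$ be the expected fraction of the first $t$ slots in which it activates $f$. By (7),

$$2(\lambda(f)+\epsilon)-\overline c(f)x_t(f)\le\mathbb E[Q_{t+1}(f)]/t,$$

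and the right-hand side tends to zero by bounded convergence. Hence $\overline c(f)>0$ and $\liminf_t x_t(f)\ge2\rho(f)$. At most two active edges meet $e$, so $\sum_{f\sim e}x_t(f)\le2$. □

Summing (3) with the weights $\rho$ compares the service in a frame directly with the arrivals. Define

$$B(n)\triangleq4\sqrt{2m|E|\,n\log n}+|E|\left(1+\frac m2\right),$$

and let $\mathbb E_k$ denote expectation given the history before frame $k$. The next lemma is proved in Appendix B.

**Lemma 3.** *If (8) holds and $Q^*>0$, then*

$$\mathbb E_k\left[\sum_{t=t_k}^{t_{k+1}-1}w_t(M_t)\right]\ge n\sum_{e\in E}q(e)\lambda(e)+\epsilon n-B(n).$$

Choose any $n$ with $B(n)\le\epsilon n$. Let $A(e)\le n$ be the arrivals to $e$ in frame $k$, and let $S(e)\le n$ be the sum of its capacities over the slots of that frame in which it is active. Iterating (7) gives $Q_{t_{k+1}}(e)\le(Q_{t_k}(e)-S(e))^++A(e)$, and therefore

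$$Q_{t_{k+1}}(e)^2\le Q_{t_k}(e)^2+2n^2+2Q^*q(e)\big(A(e)-S(e)\big).$$

Put $L_k=\frac12\sum_eQ_{t_k}(e)^2$. Since $\sum_eq(e)S(e)$ is the total reward of the frame, Lemma 3 yields

$$\mathbb E_k[L_{k+1}-L_k]\le|E|n^2-\big(\epsilon n-B(n)\big)Q^*\le|E|n^2.\tag{9}$$

When $Q^*=0$, (9) follows directly from the preceding display.

Summing (9) gives $\mathbb E[L_k]=O(k)$. Thus $\sum_j\big(Q_{t_{j^2}}(e)/j^2\big)^2$ has finite expectation, and so $Q_{t_{j^2}}(e)/j^2\to0$ almost surely. For $t_{j^2}\le t<t_{(j+1)^2}$, we have $t\ge j^2$ and $Q_t(e)\le Q_{t_{j^2}}(e)+(2j+1)n$. Hence $Q_t(e)/t\to0$ almost surely. This proves the following theorem.

**Theorem 2.** *Under primary interference, let $\vec\lambda+\epsilon\vec1\in\Lambda/2$ with $\epsilon>0$. The frame-based policy is rate stable for every frame length $n$ with $B(n)\le\epsilon n$, and hence for all sufficiently large $n$.*

This is [1, Theorem 4], with no loss in the frame length. The quantity that plays the role of $B(n)$ there is the bound of [1, Corollary 1]. It involves the size of a maximum weighted matching, which varies between frames. With that size bounded by $m$, it equals $B(n)+(\pi^2/3-1)|E|$.

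## 7. Extensions to other scheduling constraints

Suppose that the activation sets are the independent sets of an arbitrary conflict graph. Let $f\sim e$ mean that $f$ equals or conflicts with $e$, and let $m$ be the largest size of an activation set. If the interference degree is $\chi\ge1$, then at most $\chi$ edges of an activation set meet any given edge. We recover the stability guarantee of [1, Section 7].

**Corollary 1.** *For a conflict graph with interference degree $\chi$, Theorem 2 holds with $\Lambda/\chi$ in place of $\Lambda/2$.*

**Proof.** Replace $2$ by $\chi$ in the proof of Lemma 2. Property (2), Lemmas 1 and 3, and the drift argument do not use the matching structure. □

## 8. Conclusion

We showed that greedy scheduling on UCB indices is approximately greedy for the true means, with an error that depends only on the sample counts of the active links. Summing this property over the offline matching gave the regret theorem of [1]. Summing it against the link loads gave the stability theorem.

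## Appendix A. Proof of Theorem 1

For any edge $e$, at most one edge of $M^o$ meets $e$ and lies outside $\mathcal N^s(e)$. If there were two, then $e\notin M^o$, and they would be the only edges of $M^o$ meeting $e$. Both would be strictly lighter than $e$, because adjacent means differ. This contradicts (2) for $M^o$.

In slot $t$, group the edges of $M^o$ by their blockers. The mean $\overline w(e)$ of an active edge pays for the one member of its group, if any, that lies outside $\mathcal N^s(e)$. Therefore

$$\overline w(M^o)-\overline w(M_t)\le\sum_{e\in M_t}\ \sum_{\substack{f\in M^o\cap\mathcal N^s(e)\\ b_t(f)=e}}\overline w(f).\tag{A.1}$$

If a pair $(e,f)$ appears on the right in a good slot, then $\Delta_{e,f}\le r_t(e)$ by (3), so $T_t(e)\le8\log n/\Delta_{e,f}^2$. Each appearance activates $e$ and increases its count. The pair therefore appears in at most $8\log n/\Delta_{e,f}^2+1$ good slots.

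In a bad slot, the left-hand side of (A.1) is at most $|N|/2$. By Lemma 1, the bad slots contribute at most $|N||E|/4$ in expectation. Summing over $t$ and using (1) gives (5). Each inner sum in (5) has at most two terms and $\overline w\le1$, which gives (6). □

## Appendix B. Proof of Lemma 3

Condition on the history before the frame, and number its slots $1,\dots,n$. The rewards are then i.i.d. with means $\overline w(e)=q(e)\overline c(e)$, so (1) and Lemma 1 apply. Since some edge has $q(e)=1$,

$$\sum_fq(f)\lambda(f)+\epsilon\le\sum_fq(f)(\lambda(f)+\epsilon)=\sum_f\rho(f)\overline w(f).\tag{B.1}$$

In slot $t$, group all edges by their blockers. By (8), each group has total load at most $1$. Apply (3) if the slot is good and $\overline w\le1$ if it is bad. This gives

$$\sum_f\rho(f)\overline w(f)\le\overline w(M_t)+r_t(M_t)+m\mathbf 1_{\{t\text{ is bad}\}}.\tag{B.2}$$

If $e$ is active in $\tau_e$ slots of the frame, its counts in those slots are $0,1,\dots,\tau_e-1$. Using $\sum_{s=1}^{\tau}s^{-1/2}\le2\sqrt\tau$, and then Cauchy–Schwarz with $\sum_e\tau_e\le mn$,

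$$\sum_{t=1}^nr_t(M_t)\le\sum_{e\in E}\left(1+2\sqrt{8\tau_e\log n}\right)\le|E|+4\sqrt{2m|E|\,n\log n}.\tag{B.3}$$

Sum (B.2) over the frame and take expectations. By Lemma 1, the bad slots contribute at most $m|E|/2$. Together with (B.1), (B.3) and (1), this proves the lemma. □
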